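# Sharp Thresholds for Community Detection on Sparse Evolving Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Large networks are sparse, they keep changing, and they can be read only at a limited rate. The evolving stochastic block model of Anagnostopoulos, Łącki, Lattanzi, Leonardi and Mahdian captures the last two features, but their analysis requires degrees of order at least $\sqrt{n\log n}$.

In this paper we find the phase diagram of this model for two clusters, constant average degree $d$ and edge bias $\lambda$. If $(1+\sqrt2)d\lambda^2\le1$, no query rate suffices to keep track of the clusters. If $2d\lambda^4>1$, every positive rate suffices. Strictly between these thresholds there is a positive and finite critical rate, below which every adaptive algorithm loses the clusters, even if it is initially told what they are. Away from both thresholds, the critical rate is $(d\lambda^2)^{-2}$ up to logarithmic factors. The thresholds are exact when a query also tells whether the node was reassigned since its previous query. Without this bit, they are exact up to a factor that tends to $1$ as $d$ grows.

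## 1 Introduction

This paper asks how fast a sparse network must be probed if its communities are to be followed forever. The setting is the *evolving stochastic block model* of Anagnostopoulos et al. [1]. In each step about one of the $n$ nodes draws a new cluster and new edges. An algorithm sees the graph only by asking for neighbor lists, $\beta$ times per step.

The results of [1] concern graphs so dense that the entire cluster of a node can be found by querying some of its neighbors. They require degrees $\Omega(\sqrt{n\log n})$, whereas the networks that motivate the model are sparse. At constant degree a query shows only a few nodes, and even a full snapshot determines the clusters only in part. The basic question is then whether any correlation with the clusters can be maintained, and at what rate.

### 1.1 Our Contributions

We consider two symmetric clusters, with edge probabilities $p=d(1+\lambda)/n$ inside and $q=d(1-\lambda)/n$ across. Write $S=d\lambda^2$. Suppose first that each answer carries a *flag*, one bit telling whether the node has been reassigned since it was last queried. Let $\beta^*$ be the infimum of the rates at which positive correlation can be maintained. We prove that there are three phases.

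| Parameters | Critical rate | Theorems |
|---|---|---|
| $(1+\sqrt2)\,d\lambda^2\le 1$ | $\beta^*=\infty$ | 6 |
| $(1+\sqrt2)\,d\lambda^2>1$ and $2d\lambda^4<1$ | $0<\beta^*<\infty$ | 3, 9 |
| $2d\lambda^4>1$ | $\beta^*=0$ | 4 |

We also locate the critical rate. There are absolute constants $c,C>0$ such that, if $S\ge C$ and $d\ge C(S\log S)^2$, then
$$\frac{c}{(S\log S)^2}\le\beta^*\le\frac{C}{S^2}.$$
This estimate and all our lower bounds also hold without flags, that is, in the model of [1] itself. In that model both thresholds are attained within a factor $1+\epsilon$ once $d$ is large (Theorem 5). All our algorithms run in polynomial time.

A single snapshot is useless when $S\le1$, so evolution lowers the detection threshold from $1$ to $\sqrt2-1$. For $d=\lambda=0.9$ a snapshot does not even have a giant component, and yet arbitrarily slow flagged probing tracks the clusters.

Both constants are growth rates. Neighborhoods in the graph of all past and future edges grow by a factor $(1+\sqrt2)d$ per level. A crawler can follow only paths that go forward in time, and their number grows by a factor $2d$. A crawl of depth $r$ thus reaches about $(2d)^r$ nodes. Their labels have pairwise correlation about $\lambda^{2r}$, and information scales as the square of correlation. This suggests the quantity $2d\lambda^4$.

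The main difficulty is the matching lower bound. It must cover adaptive algorithms that make $\Omega(n)$ queries per lifetime of a node, see many cycles, and run forever. Such an algorithm could try to amplify a faint signal by always querying the nodes about which it knows the most.

## 2 Related Work

The closest work is [1], which builds on the evolving-graph framework of [6] and studies the number of misclassified nodes in dense graphs with many clusters. We know of no earlier threshold for its sparse regime.

In the static block model, the Kesten–Stigum threshold $S=1$ was predicted in [11] and proved in [17, 18, 19]. Ghasemian et al. [13] used the cavity method to predict a lower threshold for fully observed snapshots with drifting labels and independently redrawn edges. Block models with arriving or departing nodes appear in [8, 21]. These works have no limit on probing. Query budgets have been studied for static communities, in adaptive pair sampling [22], exact recovery [7] and clusterability testing [10].

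We borrow several tools. Lemma 2 adapts the self-avoiding-walk estimator of Hopkins and Steurer [16], which follows [17, 19], and we do not claim it as new (see [12, 20] for related results). Counting edges between distant spheres is due to Abbe and Sandon [3], one of whose sufficient conditions for the static problem reads $d\lambda^4>4$ in our notation. We combine it with a cut-norm argument in the style of Guédon and Vershynin [14]. Theorem 6 follows the reduction to trees of [18], and Lemma 7 uses the pathwise form of Doob's inequality from [4].

## 3 Model

Fix $d>0$ and $0<\lambda<1$. At step $0$ the $n$ nodes have independent uniform labels $\sigma_v\in\{\pm1\}$. Each pair is independently adjacent with probability $\frac dn(1+\lambda\sigma_u\sigma_v)$. We let $n\to\infty$ with all other parameters fixed, and *whp* means with probability $1-o(1)$.

**Evolution model:** In each step, each node is independently *reassigned* with probability $1/n$. It then draws a fresh label, and all pairs containing it are resampled. This process is stationary.

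A *life* is a node together with the period between two of its consecutive reassignments. Each life has one label. Two lives *meet* if they are alive at a common step. The *history graph* $G$ has the lives as vertices and contains every edge that ever exists. Given the lives and their labels, meeting pairs are independently adjacent with the probability above.

**Query model:** A *plain* query, as in [1], returns the current neighbors of a node. A *flagged* query also returns the flag. An algorithm has *rate* $\beta$ if it makes at most $\lceil\beta m\rceil$ queries in any $m$ consecutive steps. It knows $d$ and $\lambda$.

After step $t$ the algorithm reports labels $\hat\sigma_v\in\{\pm1\}$, whose *overlap* is $\mathrm{ov}_t=\frac1n|\sum_v\hat\sigma_v\sigma_v|$. The error defined in [1] equals $n(1-\mathrm{ov}_t)$. The algorithm *tracks* the clusters if there are $c,T_0>0$ such that $\mathbb E\,\mathrm{ov}_t\ge c$ for all large $n$ and all $t\ge T_0n$. It *fails* if $\sup_t\mathbb E\,\mathrm{ov}_t\to0$.

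**Discussion:** The flag matters only at low degree. A reassignment is normally evident from the neighbor list, but an isolated node can be reassigned invisibly. We leave open the exact thresholds for plain queries at small $d$, the line $2d\lambda^4=1$, the logarithmic gap in the critical rate, and the case of more than two clusters.

## 4 Algorithms and Main Results

This section states the results and the ideas behind them. The longer proofs are in the appendices. We first observe that an algorithm needs to succeed only once.

**Lemma 1.** *Suppose that a procedure of rate $\beta$ runs for a fixed number $O(n)$ of steps and has expected overlap $\Omega(1)$ at its last step. Then some algorithm of rate $\beta$ tracks the clusters.*

*Proof.* Repeat the procedure, with $O(1)$ idle steps between runs, and report the latest output. By stationarity all runs are equally good. During $O(n)$ further steps, each label survives with the same probability $\Omega(1)$ and is otherwise replaced by an independent one. By Jensen's inequality, the expected overlap drops by at most a constant factor. ∎

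### 4.1 Clustering a Partially Observed Graph

Two lives can be adjacent only if they meet, so we need a static algorithm for which only some pairs are observed. Fix finitely many *types* with weights $\pi_a>0$, and a symmetric primitive $0/1$ matrix $K$ indexed by types. Let $\kappa$ be the spectral radius of $(K_{ab}\pi_b)$.

**Lemma 2.** *Consider vertices with known types and fixed unknown labels, with $(\pi_a/2+o(1))n$ vertices of type $a$ and each label. Every pair whose types satisfy $K_{ab}=1$ is observed, and is independently an edge with probability $\frac dn(1+\lambda\sigma_u\sigma_w)$. Fix a vertex $o$. If $S\kappa>1$, one can compute in randomized polynomial time numbers $Z_u$, $u\ne o$, such that*
$$\sigma_o\sigma_u\mathbb EZ_u\ge\Omega(1)\cdot\max_w(\mathbb EZ_w^2)^{1/2}>0,$$
*and the left side depends on $u$ only through its type.*

### 4.2 Clustering Algorithms

Our first algorithm queries nodes in a fixed cyclic order. The type of a life records when it was seen. As the rate grows, $\kappa$ approaches $1+\sqrt2$. When $S$ is large, it is enough to cycle through an $O(1/S^2)$ fraction of the nodes.

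**Theorem 3.** *(a) If $(1+\sqrt2)S>1$, the clusters can be tracked with flagged queries at some finite rate.*

*(b) There is an absolute constant $C$ such that, if $S\ge C$ and $d\ge S^2$, they can be tracked with plain queries at rate $C/S^2$.*

Our second algorithm is adaptive. It grows many trees of constant depth, revisiting their members in order to catch newly arrived neighbors. It then clusters the trees according to the edges between their leaves.

**Theorem 4.** *If $2d\lambda^4>1$, the clusters can be tracked with flagged queries at every rate $\beta>0$.*

At large degree, flags can be simulated by comparing neighbor lists.

**Theorem 5.** *For every $\epsilon>0$ there is $d_0$ such that the following holds for plain queries and $d\ge d_0$. If $(1+\sqrt2)S\ge1+\epsilon$, some finite rate suffices for tracking. If $2d\lambda^4\ge1+\epsilon$, every positive rate suffices.*

### 4.3 Lower Bounds

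We bound the overlap at an arbitrary step. By stationarity we may call it step $Tn$, where $T$ is a large integer, starting the process earlier if necessary. We strengthen the algorithm in two ways. It is given the whole history up to step $0$, including the labels. It is also told of every reassignment when it happens, though not the new label or edges. Lives alive at step $0$ are called *old*.

**Theorem 6.** *If $(1+\sqrt2)S\le1$, every algorithm fails, even with unlimited queries.*

For small rates we need some notation. Split a query of a life $u$ into *examinations* of single pairs $\{u,w\}$, skipping pairs that were examined before and pairs of two old lives. Call $u$ the *source* and $w$ the *target*. Let $H\subseteq G$ be the graph of edges found so far.

For $0\le s<T$, *slot* $s$ consists of the steps in $(sn,(s+1)n]$. Let $Q_s$ be the set of lives queried in this slot, and $V_s$ the set of lives alive at some step of $[sn,(s+1)n]$. In the final graph $H$, let $N_j(v)$ and $N_j^Q(v)$ count the paths of length $j$ from $v$ to $V_s$ and to $Q_s$, respectively.

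The next lemma says that an algorithm that finds few paths forgets what it knows. Its proof follows the fourth moments of the posterior means. Unlike second moments, these control what can be gained by querying the best-known nodes.

**Lemma 7.** *For each $0<\vartheta<1$ there is $\epsilon>0$ with the following property. Let $\lambda\le\vartheta$ and $2d\lambda^4\le\vartheta$. Suppose that for every algorithm of rate $\beta$ and all fixed $T,s,j$, whp*
$$(1+S)^2\lambda^{4j}\sum_{v\in V_s}N_j^Q(v)^2\le\epsilon\vartheta^{2j}n\quad(j\ge0),\qquad\lambda^{4j}\sum_{v\in V_s}N_j(v)^2\le\epsilon\vartheta^{2j}n\quad(j\ge1).$$
*Then every algorithm of rate $\beta$ has $\mathbb E\,\mathrm{ov}_{Tn}\le Ce^{-cT}+o(1)$, where $c,C>0$ depend only on $\vartheta$. In particular, it fails.*

The hypothesis holds for slow algorithms because most of the edges that they find lead to new lives. A path of such edges can be traversed so that at least half of its moves go back toward the start of the crawl, and those moves involve no choice.

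**Lemma 8.** *The following bounds hold whp for every algorithm of rate $\beta$ and all fixed $T$, $s$ and $j\ge1$.*

*(a) If $b>\max(1,2d)$, $\epsilon>0$ and $\beta\le\beta_0(d,b,\epsilon)$, then $\sum_{v\in V_s}N_j(v)^2\le\epsilon b^jn$.*

*(b) If $1/d\le\beta\le1/3$, then $\sum_{v\in V_s}N_j(v)^2\le\rho^jn$ and $\sum_{v\in V_s}N_j^Q(v)^2\le\beta\rho^jn$. Here $\rho=C\beta d^2\log^2(1/\beta)$ and $C$ is absolute.*

**Theorem 9.** *(a) If $2d\lambda^4<1$, there is $\beta>0$ such that every algorithm of rate $\beta$ fails.*

*(b) There is an absolute $c>0$ such that this holds for $\beta=c/(S\log S)^2$ whenever $S\ge2$ and $d\ge1/\beta$.*

*Proof.* For (a), choose $\max(1,2d)<b<\lambda^{-4}$ and $\vartheta=\max(\lambda,2d\lambda^4,\lambda^2\sqrt b)$. Take $\epsilon$ from Lemma 7 and apply Lemma 8(a) with $\epsilon/(1+S)^2$. The case $j=0$ holds for small $\beta$ because $|Q_s|\le2\beta n$.

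For (b), take $\vartheta=1/2$. The quantities $\lambda$, $2d\lambda^4$, $(1+S)^2\beta$ and $\lambda^4\rho=C\beta S^2\log^2(1/\beta)$ tend to $0$ with $c$, uniformly over the allowed $S$ and $d$. So for small $c$, Lemma 8(b) gives the hypothesis of Lemma 7. ∎

## A Preliminaries

All proofs take place in a window of $O(n)$ steps. We write $\tilde O$ to hide powers of $\log n$. Within the window, $G$ is an inhomogeneous random graph with a bounded kernel. We use three standard facts. The first two follow from first-moment bounds, and the third is local convergence in probability for such graphs ([9], [15, Chapter 3]).

**(F1)** Except with probability $n^{-\omega(1)}$, there are $O(n)$ lives, $|V_s|\le3n$, and all degrees are at most $\log n$. The expected number of cycles of bounded length is $O(1)$. The number of paths of bounded length from a random life has bounded moments of all orders.

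**(F2)** Whp no node is joined to each of two other nodes by two different edges of $G$. Hence a node that has the same two neighbors before and after some period was not reassigned during it.

**(F3)** Measure time in units of $n$ steps. Then lives become intervals, whose birth time $\tau$ and length $L$ have density $ne^{-L}\,\mathrm d\tau\,\mathrm dL$. The empirical distribution of bounded-radius neighborhoods converges in probability to that of the following random tree, restricted to the window. The children of an interval form a Poisson process of intensity $d\,e^{-L}\,\mathrm d\tau\,\mathrm dL$ on the intervals meeting it. Independently of the tree and the intervals, each child has the label of its parent with probability $(1+\lambda)/2$. Neighborhoods may also be taken to include the other lives of each node, whose labels are independent.

An interval of length $L$ meets intervals of length $L'$ with density $(L+L')e^{-L'}$. The function $\varphi(L)=L+\sqrt2$ satisfies
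$$\int_0^\infty(L+L')\,\varphi(L')\,e^{-L'}\,\mathrm dL'=(1+\sqrt2)\,\varphi(L).\tag{1}$$

## B Analysis of the Algorithms

### B.1 Proof of Lemma 2

For an observed pair $e$, let $Y_e$ be its edge indicator minus $d/n$, so that $\mathbb EY_{uw}=\sigma_u\sigma_wd\lambda/n$. Put $Y_P=\prod_{e\in P}Y_e$. Let $Z_u=\sum_PY_P$, summed over self-avoiding paths of observed pairs from $o$ to $u$ of length $\ell=\lceil C\log n\rceil$.

Let $\mu=d\lambda\kappa_n$, where $\kappa_n\to\kappa$ is computed from the actual type frequencies. Give each observed pair the weight $d\lambda/n$. By the Perron–Frobenius theorem, the walks of length $m$ between two given vertices have total weight $O(\mu^m/n)$, and $\Theta(\mu^m/n)$ for large $m$. For each sequence of types, only an $O(\ell^2/n)$ fraction of the walks of length $\ell$ repeat a vertex. Thus $\sigma_o\sigma_u\mathbb EZ_u=\Theta(\mu^\ell/n)$, and by symmetry this depends only on the type of $u$.

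Next consider the weights $\mathbb EY_{uw}^2=\frac dn(1+\lambda\sigma_u\sigma_w+o(1))$. Their limiting transfer matrix, indexed by type and label, has a positive eigenvector with eigenvalue $d\kappa$. Since $S\kappa>1$, we can fix $\rho$ with $d\kappa<\rho<(d\lambda\kappa)^2$. Under these weights, the walks of length $m$ between two vertices have total weight $O(\rho^m/n)$.

In $\mathbb E[Y_PY_{P'}]$ the signs cancel. The term is therefore the product of the second weights over common edges and the first weights over the other edges. For large $C$, the terms with $P=P'$ sum to $O(\rho^\ell/n)=O(\mu^{2\ell}/n^2)$.

If $P\ne P'$, the common edges form a prefix of length $a\ge0$, a suffix of length $a'\ge0$, and $m\ge0$ further segments. The rest of each path consists of $m+1$ pieces. There are at most $(2\ell^3)^m$ choices for the lengths, positions and directions of the segments. Apply the walk bounds to each piece and sum over the endpoints of the pieces. This gives
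$$\mathbb EZ_u^2\le O\Big(\frac{\mu^{2\ell}}{n^2}\Big)\sum_{a,a',m\ge0}\Big(\frac\rho{\mu^2}\Big)^{a+a'}\Big(\frac{O(\ell^3)}n\Big)^m=O\Big(\frac{\mu^{2\ell}}{n^2}\Big).$$

To obtain polynomial time, use color coding as in [16]. Color the vertices randomly with $\ell+1$ colors. A path gets distinct colors with probability $\chi\ge n^{-O(1)}$, and dynamic programming computes the sum over such paths. Divide this sum by $\chi$ and average over $\lceil\chi^{-2}\rceil$ colorings. The mean is unchanged. The second moment at most doubles, since all terms $\mathbb E[Y_PY_{P'}]$ are nonnegative. ∎

**Rounding.** We apply the lemma to lives, after conditioning on the reassignment times, all labels, and any edges used to define the types. We select some types whose lives belong to distinct nodes. We put $z_u=Z_x$ if $x$ is such a life of the node $u$, and $z_u=0$ otherwise.

In our applications each selected life survives to the last step with probability $\Omega(1)$, and otherwise its node gets an independent label. So by (F3), whp the labels within each selected type have correlation $\Omega(1)$ with the final labels $\sigma$. Lemma 2 then gives $\mathbb E|\langle z,\sigma\rangle|\ge c\,(n\,\mathbb E\|z\|^2)^{1/2}$ for some $c>0$.

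By Cauchy–Schwarz, $\bar z=\sqrt n\,z/\|z\|$ satisfies $\mathbb E|\langle\bar z,\sigma\rangle|\ge c^2n$. Truncating its entries at $\pm A$, with $A=2/c^2$, changes the inner product by at most $n/A$. Now draw independent signs whose means are the truncated entries divided by $A$. Their expected overlap is at least $c^4/4$, so Lemma 1 applies.

### B.2 Proof of Theorem 3

(a) Let $\beta$ and $T$ be integers. Perform $\beta T$ *sweeps*, each of which queries all nodes in $\lceil n/\beta\rceil$ steps. The flags tell which queries saw the same life. If a life is seen in sweeps $a,\dots,a'$, its type is the set $\{a+1,\dots,a'-1\}$. Ignore lives of empty type.

Let $K$ indicate whether two types intersect. If they do, both lives are alive throughout a common sweep, so the pair is observed. The matrix $K$ is primitive, since the longest type intersects every type.

Evaluate the Rayleigh quotient for $\kappa$ at $\varphi$ applied to the duration of a type. As $\beta\to\infty$, it tends to the corresponding quotient for intervals cut to $[0,T]$. By (1), that quotient is $1+\sqrt2+O(1/T)$. So $S\kappa>1$ for suitable $T$ and $\beta$. Apply Lemma 2 and round, selecting the lives seen in the last sweep.

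(b) Let $f=C'/S^2\le1/3$, with $C'\ge1$. Choose two disjoint sets of $\lfloor fn\rfloor$ nodes, the *beacons* and the *probes*. Within $n$ steps, query the beacons, then the probes, and then the beacons again. The rate is $3f$.

Call a non-beacon *certified* if two beacons list it both times. By (F2), whp no certified node was reassigned while the probes were queried. Since $fd\ge1$, each non-beacon is certified with probability at least an absolute constant. Certification uses only edges at beacons.

Take two types, the certified probes and the other certified nodes. Every pair containing a probe is observed, so $\kappa\ge\sqrt{\pi_1\pi_2}=\Omega(\sqrt f)$. For large $C'$ we have $S\kappa>1$. Apply Lemma 2 and round. ∎

### B.3 Proof of Theorem 4

Choose $0<h\le0.1$ and an integer $J$ so that
$$b=d\big(1+e^{-h}(1-e^{-Jh})\big)$$
satisfies $b\lambda^4>1$. Let $r$ be large, $\Lambda=\lceil r^2b^r\rceil$ and $N=\lfloor n/(r^2\Lambda)\rfloor$. Implicit constants in this proof do not depend on $r$.

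**Growing the trees.** Start $N$ trees at distinct random nodes. Divide time into rounds of $\lceil hn\rceil$ steps, numbered from $0$. In every round each tree gets a *visit*, a block of $\Lambda$ consecutive queries at a fixed position in the round. This is possible at rate $\beta$ when $r$ is large. A visit lasts a number of steps that does not grow with $n$.

A member of a tree is *active* if it has depth less than $r$, joined in one of the previous $J$ rounds, and has not been flagged since joining. During a visit the tree queries its active members, and also each new member as it joins. Whenever it queries a new member of depth less than $r$, or an active member that is still unflagged, the neighbors outside the tree join as children. A tree that would exceed $\Lambda$ members stops growing and is *abandoned*. The trees ignore one another.

Without the size limit, a tree converges to a Galton–Watson tree with mean offspring
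$$d+d(1-e^{-h})\sum_{i=1}^Je^{-ih}=b.$$
All members of depth $r$ join by round $rJ$. So there is a round $R$ in which at least $b^r/(rJ+1)$ of them join in expectation. Call these members *candidates*. Stop growing after round $R$, and query the candidates in rounds $R+1$ and $R+2$. Let $L_i$ consist of the candidates of tree $i$ that belong to no other tree and have not been flagged since joining. If the tree was abandoned, let $L_i=\emptyset$.

**The signal.** The size of the unlimited tree has second moment $O(b^{2r})$. Abandonment therefore costs $O(b^{2r}/\Lambda)=O(b^r/r^2)$ candidates in expectation.

To bound overlaps between trees, condition on the reassignment times, the labels, and the $r$ edges of a path that produces a candidate in the unlimited tree. All other edges remain independent. Until another tree reaches this path, each of its at most $(J+1)\Lambda$ growth queries lists a given node of the path with probability at most $2d/n$. So the probability that some other tree contains a node of the path is $O(Nr\Lambda/n)=O(1/r)$. A candidate survives two more rounds with probability $e^{-2h}+o(1)$. Hence $\mathbb E|L_i|=\Omega(b^r/r)$.

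Let $m_i=\sum_{u\in L_i}\sigma_u$. The set $L_i$ is determined by an unlabeled neighborhood of its root of bounded radius, marked with the roots and their schedules. So (F3) gives $\mathbb E[\sigma_{\rm root}m_i]=\lambda^r\mathbb E|L_i|+o(1)$, and $\mathbb E\|m\|_1=\Omega(n\lambda^r/r^5)$. Since $\|m\|_1\le n$, with probability bounded away from $0$ as $n\to\infty$ we have
$$\|m\|_1=\Omega(n\lambda^r/r^5).\tag{2}$$

**Clustering the trees.** Condition on the reassignment times, the labels, the roots and the pairs used to grow the trees. This determines the disjoint sets $L_i$. No node of these sets has depth less than $r$ in any tree, so the pairs among them are still independent. These pairs are observed in round $R+1$.

For $i\ne j$, let $Y_{ij}$ be the number of edges between $L_i$ and $L_j$ minus $\frac dn|L_i||L_j|$, and let $Y_{ii}=0$. For $x,y\in\{\pm1\}^N$, the form $x^\top Yy$ is a sum of bounded independent terms of total variance $O(n)$. Bernstein's inequality and a union bound give, whp for all $x$ and $y$,
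$$\Big|x^\top Yy-\frac{d\lambda}n\langle x,m\rangle\langle y,m\rangle\Big|=O(\sqrt{Nn})=O(nb^{-r/2}).$$
Under (2), $\frac{d\lambda}n\|m\|_1^2=\Omega(n\lambda^{2r}/r^{10})$. Because $b\lambda^4>1$, this exceeds $100$ times the error for large $r$.

The algorithm of Alon and Naor [5] finds, whp and in polynomial time, sign vectors attaining at least half of $\max_{x,y}x^\top Yy$. Its output therefore satisfies $|\langle x,m\rangle|\ge0.4\|m\|_1$. Give the label $x_i$ to all of $L_i$, and random labels to the remaining nodes.

After their last query, the nodes of $L_i$ survive to the end of round $R+2$ with a common probability, up to $o(1)$, that is at least $0.9$. This is independent of $x$ and $m$. So under (2) the expected overlap is at least $0.3\|m\|_1/n-o(1)$, and Lemma 1 applies. ∎

### B.4 Proof of Theorem 5

The parameters $T,\beta$ of Theorem 3(a) and $h,J$ of Theorem 4 can be chosen depending only on $\epsilon$, leaving slack $1+\epsilon/2$ in the inequalities $S\kappa>1$ and $b\lambda^4>1$. Reserve a small fraction $f=f(\epsilon)$ of the nodes as beacons.

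Say that a node *passes* between two queries if two beacons appear in both answers. By (F2), whp a node that passes was not reassigned. If the queries are one sweep or one round apart and the node was not reassigned, it passes with probability $1-\delta_d$. Here $\delta_d$ denotes a quantity that tends to $0$ as $d\to\infty$.

In the tree algorithm, exclude beacons from the trees and treat failure to pass as a flag. The limiting tree is again Galton–Watson, with mean $(1-f)(1-\delta_d)b$. The proof of Theorem 4 applies with this mean, after adding the edges at beacons to each conditioning.

In the sweep algorithm, add one sweep at each end. Declare a node unchanged between consecutive queries if it passes. Declare it reassigned if some beacon appears in the first answer only, and this beacon passes at every query from the preceding sweep to the following one. Whp all declarations are correct. Discard the beacons and all nodes with an undecided pair of queries. This depends only on the reassignment times and the edges at beacons. The remaining type densities are within $\delta_d$ of $(1-f)\pi_a$, so Lemma 2 applies for large $d$. ∎

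## C Bounding the Information

Let $\mathcal F$ be everything that the strengthened algorithm knows at a given moment, including its random bits. The next pair to be examined is a function of $\mathcal F$. So, by Bayes' rule, the law of the non-old labels given $\mathcal F$ is proportional to
$$\prod_{xy\in H}(1+\lambda\sigma_x\sigma_y)\prod_{xy\text{ examined},\ xy\notin H}\Big(1-\frac dn(1+\lambda\sigma_x\sigma_y)\Big).\tag{3}$$

Let $B_k(v)$ be the set of lives at distance less than $k$ from $v$ in the current graph $H$. Define
$$M_v^k=\mathbb E[\sigma_v\mid\mathcal F,\ \text{labels outside }B_k(v)].$$
Thus $M_v^0=\sigma_v$. For $w\notin B_k(v)$, we have $|\mathbb E[\sigma_v\sigma_w\mid\mathcal F]|\le\mathbb E[\,|M_v^k|\mid\mathcal F]$. Expanding the square of the overlap therefore gives, at step $Tn$,
$$(\mathbb E\,\mathrm{ov}_{Tn})^2\le\frac1n\,\mathbb E\sum_{v\text{ alive}}|M_v^k|+o(1).\tag{4}$$

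### C.1 Proof of Theorem 6

We may assume that every node is queried at every step. By Hoeffding's inequality, whp the labels of the lives meeting any given life sum to $o(n)$. The second product in (3) then varies by a factor $1+o(1)$ as the labels in a ball of bounded size vary.

The probability that $B_k(v)$ contains an old life tends to $0$ as $T\to\infty$. Outside this event, $M_v^k$ converges to the posterior mean of the root of the tree in (F3), given the labels at depth $k$. By [2, Corollary 3.7 and Example 4.1], the second moment of this posterior mean is at most the probability that the root is connected to depth $k$ when each edge is kept with probability $\lambda^2$. Removing the restriction to the window only increases that probability.

Let $\Phi_k$ be the sum of $\varphi(L)$ over the depth-$k$ intervals connected to the root. By (1) and the hypothesis, $\Phi_k$ is a nonnegative supermartingale, so it is almost surely bounded. Whenever $\Phi_k\le A$, the next level is empty with probability at least $e^{-dA}$. Hence the percolation dies out almost surely. Let $n$, then $T$, and then $k$ tend to infinity in (4). ∎

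### C.2 Proof of Lemma 7

Fix $0<\eta\le1/2$ with $\vartheta'=(1+\eta)^3\vartheta<1$. Constants $C$ depend only on $\vartheta$. Error terms that vanish with $n$ may also depend on $d$, $T$ and $k$.

**Step 1: one examination.** Fix $k\ge1$ and a life $v$ that is alive. Write $M=M_v^k$, and let $X=X_v^k$ be the maximum of $|M_v^k|$ so far. By (3), $M$ changes only when a pair $\{x,y\}$ with $x\in B_k(v)$ is examined. Consider such an examination. Let $\Delta$ be the change in $M$, let $j<k$ be the distance from $v$ to $x$, and let $M'=M_y^{k-1-j}$ just before it.

Call $(v,x,y)$ *regular* if $H$ has maximum degree at most $\log n$ and the lives within distance $k$ of $v$ in $H+xy$ induce a tree. If the degree bound holds and the triple is irregular, then either $y$ is within distance $3k$ of $v$ in $G$, or one of $v,y$ is within distance $k$ of a cycle of length at most $2k+1$. By (F1), there are $\tilde O(n)$ irregular triples in expectation. Given $\mathcal F$ and all labels, we always have $\mathbb E|\Delta|=O(1/n)$. So irregular triples contribute $\tilde O(1)$ to the sums below, which is negligible after division by $n$. The same holds for errors of size $\tilde O(n^{-2})$ at each of the $\tilde O(n^2)$ regular triples.

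For a regular triple, put $B'=B_k(v)\cup B_{k-1-j}(y)$. This is the new ball if the edge is found. Let $\mathcal F'$ consist of $\mathcal F$ and the labels outside $B'$, and let $\langle\cdot\rangle$ denote expectation given $\mathcal F'$. The two parts of $B'$ are disjoint, and no edge of $H$ joins them. By (3), their joint law is within a factor $1+\tilde O(1/n)$ of a product. In particular, $\langle\sigma_v\rangle=M+\tilde O(1/n)$ and $\langle\sigma_y\rangle=M'+\tilde O(1/n)$.

Put $\gamma=\langle\sigma_v\sigma_x\rangle-\langle\sigma_v\rangle\langle\sigma_x\rangle$ and $\xi=1+\lambda\langle\sigma_x\sigma_y\rangle\ge1-\vartheta$. Given $\mathcal F'$, the edge is found with probability $\xi d/n$. Bayes' rule gives
$$\Delta=\frac{\lambda\gamma M'}\xi+\tilde O(1/n)\ \text{ if it is found},\qquad\Delta=-\frac dn\lambda\gamma\sigma_y+\tilde O(n^{-2})\ \text{ otherwise}.\tag{5}$$
The two contributions to the mean cancel, so $\langle\Delta\rangle=\tilde O(n^{-2})$.

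By regularity, no life of $B'$ was ever at distance exactly $k$ from $v$. So the labels in $B'$ affect the present and all past values of $M$ only through non-edges, and by at most $\tilde O(1/n)$. Thus $M$ and $X$ are within $\tilde O(1/n)$ of $\mathcal F'$-measurable variables. For any fixed polynomial $g$ and any bounded $\mathcal F$-measurable weight $w$ that vanishes unless the triple is regular, it follows that
$$\mathbb E[w\,g(M,X)\,\Delta\mid\mathcal F]=\tilde O(n^{-2}).\tag{6}$$

We claim that $|\gamma|\le\lambda^j+\tilde O(1/n)$. After dropping the non-edges inside $B'$, the labels on the path from $v$ to $x$ form a Markov chain. Each transition is proportional to $(1+\lambda\sigma\sigma')(1+a\sigma')$ for some $|a|\le1$. The affine map $\sigma\mapsto\mathbb E[\sigma'\mid\sigma]$ then has slope $\lambda(1-a^2)/(1-\lambda^2a^2)\in[0,\lambda]$. The covariance is the variance of $\sigma_v$ times the product of these slopes, which proves the claim.

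Define
$$\Gamma=\Gamma_v^k=(6+4/\eta)M^2\Delta^2+(1+\eta)\Delta^4.$$
By (5) and the claim,
$$\langle\Gamma\rangle\le\frac Cn\,S\lambda^{2j}M^2M'^2+\frac Cn\,\lambda^{4j}M'^4+\tilde O(n^{-2}).\tag{7}$$
If $j=0$, then $\xi=1+\lambda MM'+\tilde O(1/n)$, and $(1+\lambda MM')^{-3}\le1+\eta+CM^2M'^2$. In this case the second term of (7) can therefore be replaced by
$$(1+\eta)^2\,\frac{d\lambda^4}n\,M'^4.\tag{8}$$

**Step 2: two potentials.** We have $(M+\Delta)^4-M^4\le4M^3\Delta+\Gamma$. By (6), the expected increase of $M^4$ is thus at most that of $\Gamma$, up to negligible errors.

To control the maximum, put
$$U=2X^4-4X^2M^2+4M^4=X^4+(X^2-2M^2)^2\ge X^4.$$
With $X$ held fixed, the term $-4X^2M^2$ increases by at most $-8X^2M\Delta$. Raising $X$ to the new value of $|M|$ can only lower $U$. So the expected increase of $U$ is at most $4\,\mathbb E\Gamma$, again up to negligible errors.

Freeze $X$ and $U$ when a life ends. Let $a_{k,s}=\frac1n\sum_{v\in V_s}(X_v^k)^4$, evaluated at the end of slot $s$. Give an examination at step $t$ the weight $\omega_t=(1-\eta/n)^{-t}$, and define
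$$D_k=\frac1n\,\mathbb E\sum_{\text{exams}}\omega_t\sum_{v\text{ alive}}\Gamma_v^k,\qquad I_k=\frac1{n^2}\,\mathbb E\sum_{\text{exams}}\omega_t\,(M^k_{\rm source})^4,\qquad W_k=\sum_{s<T}e^{\eta s}\,\mathbb E\,a_{k,s}.$$
We claim that
$$I_k\le(2+2\eta)D_k+3+o(1),\qquad W_k\le C(D_k+1)+o(1).\tag{9}$$

For the first bound, let
$$R_v=\frac1{1-\eta}+\frac1n\,\#\{w\ne v\text{ alive}:\{v,w\}\text{ not yet examined}\}\le2+2\eta,$$
and follow the potential $\frac1n\omega_t\sum_{v\text{ alive}}R_v(M_v^k)^4$. It is nonnegative and initially at most $3$.

Consider the reassignments of one step. New lives have $M=0$. A life $v$ survives with probability $1-1/n$, and if it does, $R_v$ grows by at most $1/n$ in expectation. Since $R_v\ge1/(1-\eta)$,
$$(1-1/n)(R_v+1/n)\le(1-\eta/n)R_v.$$
So reassignments do not increase the expected potential. An examination first lowers $R_{\rm source}$ and $R_{\rm target}$ by $1/n$, and then changes the values $M_v^k$. In total, the first effect subtracts at least $I_k$ and the second adds at most $(2+2\eta)D_k+o(1)$. This proves the first bound.

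For the second bound, fix $s$. At a step $t\le sn$, give each life that is alive the weight $(1-1/n)^{sn-t}$. During slot $s$, give weight $1$ to all lives of $V_s$ born so far. Reassignments preserve the expected weighted sum of the values $U$, and initially $U=2$. Hence
$$\mathbb E\,a_{k,s}\le2e^{-s}+\frac4n\,\mathbb E\sum_{\text{exams},\ t\le(s+1)n}\min(1,e^{t/n-s})\sum_{v\text{ alive}}\Gamma_v^k+o(1).$$
Multiplying by $e^{\eta s}$ and summing over $s$ gives the second bound.

For $k=0$ we set $D_0=Ce^{\eta T}$, which makes (9) hold trivially.

**Step 3: contraction.** We sum (7) over the examinations of slot $s$ for a fixed $j$, and divide by $n$. Write $a=a_{k,s}$ and $a'=a_{k-1-j,s}$. We may assume the bounds in the hypothesis of the lemma, because by (F1) the complementary event contributes $o(1)$. Each pair is examined at most once.

If $x$ is the source, then $x\in Q_s$ and $y\in V_s$. The contribution is at most
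$$CS\lambda^{2j}\Big(\frac1n\sum_{v\in V_s}(X_v^k)^2N_j^Q(v)\Big)\Big(\frac1n\sum_{y\in V_s}(X_y^{k-1-j})^2\Big)+C\lambda^{4j}\Big(\frac1n\sum_{v\in V_s}N_j^Q(v)\Big)a'.$$
By Cauchy–Schwarz and $N\le N^2$, this is at most $C\sqrt\epsilon\,\vartheta^j(a+a')$.

If $x$ is the target, we get the same expression with $N_j$ in place of $N_j^Q$ and with $y$ restricted to $Q_s$. The case $j=0$ of the hypothesis gives
$$\frac Sn\sum_{y\in Q_s}(X_y^{k-1-j})^2\le\sqrt{\epsilon a'}.$$
So the same bound holds, except for the second term when $j=0$. For that term we use (8). Its weighted sum over all examinations is $(1+\eta)^2d\lambda^4I_{k-1}$.

Now sum over $s$ and $j$, apply (9), and replace each $D_k$ by its upper limit as $n\to\infty$, which is finite by (F1). We obtain
$$D_k\le\vartheta'D_{k-1}+C\sqrt\epsilon\sum_{j<k}\vartheta^j(D_k+D_{k-1-j})+C.$$
Fix $\zeta\in(\vartheta',1)$. If $\epsilon$ is small enough in terms of $\vartheta$, induction on $k$ gives $D_k\le\zeta^kD_0+C'$, where $C'$ depends only on $\vartheta$. By (9),
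$$\limsup_n\,\mathbb E\,a_{k,T-1}\le C(\zeta^k+e^{-\eta T}).$$
By (4) and Hölder's inequality, $(\mathbb E\,\mathrm{ov}_{Tn})^8\le\mathbb E\,a_{k,T-1}+o(1)$. Letting $k\to\infty$ completes the proof. ∎

## D Counting the Explored Paths

We now prove Lemma 8. The sum $\sum_vN_j(v)^2$ counts ordered pairs of paths of length $j$ from some $v\in V_s$ to two *tips* in $V_s$. By (F1), whp all but $o(n)$ of these pairs have a tree as their union. Call such a pair a *fork*. It consists of a common stem of some length $a$ and two prongs of length $j-a$. We *traverse* a fork from one tip to the other, and then along the stem from the branch point to $v$. Either tip may be the start.

We use three elementary observations.

**Choices.** Suppose that each member of a family is specified by one of $n'$ starting points and a sequence of choices. Suppose also that for each member, the numbers of options available at these choices have product at most $P$. Then the family has at most $n'P$ members. Indeed, uniformly random choices produce each member with probability at least $1/(n'P)$.

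**Moments.** Let $A>0$ be a constant. Suppose that for every $m$, the expected number of ordered $m$-tuples of vertex-disjoint forks with some property is at most $(An)^m$. Then whp at most $2An$ forks have the property. Indeed, by (F1) each fork intersects $\tilde O(1)$ others, so Markov's inequality bounds the failure probability by $2^{-m}+o(1)$ for every $m$.

**Spans.** The *span* of a life $x$ is the set of slots $s'$ with $x\in V_{s'}$, and $\ell_x$ is its size. Whp each span of size $\ell$ belongs to at most $Ce^{-\ell}n$ lives. A span of size $\ell$ intersects at most $2\ell\ell'$ spans of size $\ell'$, and forks have maximum degree at most $3$. Therefore
$$\sum\prod_xe^{-\ell_x/3}\le C^j,\tag{10}$$
where $C$ is absolute. The sum is over the shapes of a fork and the assignments of spans to its vertices in which adjacent spans intersect and the span of $v$ contains $s$.

Whenever we use spans, we condition on reassignment times that satisfy these bounds and $|V_{s'}|\le3n$. We also condition on the labels, the history up to step $0$, and the algorithm's random bits. Every examination then succeeds with conditional probability at most $2d/n$.

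### D.1 Proof of Lemma 8(a)

Constants here may depend on $d$ and $b$, but not on $T$, $j$ or $\beta$. Fix $\max(1,2d)<b_0<b_1<b$.

A life is *touched* once it is queried or an edge at it is found. If an edge is found while its target is untouched, it is a *tree edge*, and the source becomes the *parent* of the target. Every other edge of $H$ is a *collision*. Each life has at most one parent.

**Forks with many collisions.** A slot contains $O(\beta n^2)$ examinations, so whp $O(\beta n)$ lives are touched in each slot. The number of touched lives with a given span of size $\ell$ is then at most
$$C\min(\beta\ell,e^{-\ell})\,n\le C\sqrt\beta\,e^{-\ell/3}n.$$

A fork with $\nu$ collisions has $\nu+1$ vertices that have no parent within the fork. Call them *tops*. Encode the fork by the following data:

- its shape and the spans of its vertices;
- which edges are collisions, and the directions of the tree edges;
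- the identity of each vertex that is not a top;
- for each top, its rank in order of touching among the lives with its span.

Fix a code. A top is identified as soon as it is touched. Both ends of a collision, and the source of a tree edge, are touched before the edge is examined. So each edge of the encoded fork must be found at an examination that can be recognized in advance, and each pair is examined only once. The code is therefore realized with probability at most $(2d/n)^{\#\text{edges}}$. The same holds for a tuple of codes realized by disjoint forks.

Summing over codes with (10) and using the observation on moments, we get that for each $\nu\ge0$, whp
$$\#\{\text{forks with at least }\nu\text{ collisions}\}\le C^j\beta^{(\nu+1)/2}\,n.\tag{11}$$

**Heavy forks.** A path $x_0,\dots,x_\ell$ in $G$ is *temporal* if there are steps $t_1\le\dots\le t_\ell$ such that $x_{i-1}$ and $x_i$ are both alive at $t_i$. Single edges are temporal, and so are paths that descend from parents to children. Let $Z_\ell(x)$ count the temporal paths of length $\ell$ from $x$, and put
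$$\Psi(x)=\sum_{\ell\le j}b_0^{-\ell}Z_\ell(x).$$
Call a fork of $G$ *heavy* if the sum of $\Psi$ over its vertices exceeds $Aj$. We show that, for a large constant $A$, whp there are at most $n$ heavy forks. This statement does not involve the algorithm. By (F1) and (F3), it suffices to bound their expected density in the limiting tree by $1/2$.

Follow temporal paths in that tree by crossing each edge as early as possible. When an interval is reached, its remaining length $E$ is exponential with mean $1$, whether it was born earlier or has just been born. It then has $\mathrm{Poisson}(d(1+E))$ continuations, whose remaining lengths are independent. So temporal paths form a Galton–Watson tree with mean offspring $2d$.

Fix $\bar b\in(2d,b_0)$ and put $B=(1-\bar b/b_0)^{-1}$. The offspring generating function $F$ is finite near $1$, so $F(e^z)\le e^{\bar bz}$ for small $z\ge0$. The recursion $\Psi=1+b_0^{-1}\sum_{\rm children}\Psi$ and induction on the depth give $\mathbb Ee^{\theta\Psi}\le e^{B\theta}$ for all small $\theta\ge0$.

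For a vertex $x$ of a fork, define $\Psi'(x)$ like $\Psi(x)$, using only paths with no edge in the fork. By the Poisson property, given the fork and its intervals, these variables are independent. If $x$ has length $L$, then for a small constant $\theta$,
$$\mathbb Ee^{\theta\Psi'(x)}\le\exp\big(\theta+d(1+L)(e^{B\theta}-1)\big)\le2e^{L/2}.$$
A temporal path from $x$ runs along the fork and then leaves it for good. A fork has at most three vertices at each distance from a given one, and $b_0>1$. Hence $\sum_x\Psi(x)\le C\sum_x\Psi'(x)$.

Now integrate over the intervals of the fork, using $(L+L')e^{-L'}\le(1+L)(1+L')e^{-L'}$. Each vertex contributes at most $C\int(1+L)^4e^{-L/2}\,\mathrm dL<\infty$. By Markov's inequality, heavy forks have expected density at most $C^je^{-\theta Aj/C}$. This is at most $1/2$ for large $A$.

**The remaining forks.** Consider a fork that is not heavy and has $\nu\le\delta j$ collisions. Each move of its traversal goes up to a parent, goes down to a child, or crosses a collision. Reversing the path between the tips exchanges up and down. So we can choose the starting tip so that there are at most $(j-a)+a=j$ moves down.

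The collisions cut the stem and the path between the tips into at most $\nu+2$ pieces. Since parents are unique, each piece first goes up and then goes down. The sequence of move types thus has at most $3\nu+4$ blocks. For $j\ge j_0(\delta)$, the number of possible patterns, including the stem length, is at most $e^{\delta'j}$. Here and below, $\delta'\to0$ as $\delta\to0$.

Fix a pattern. A move up has one option. A maximal descent of length $\ell$ from $x$ has at most $Z_\ell(x)\le b_0^\ell\Psi(x)$ options, and so does a collision, with $\ell=1$. There are $m\le2\nu+2$ descents and collisions, of total length at most $j+\nu$, and each vertex starts at most two of them. By the AM–GM inequality, the numbers of options have product at most
$$b_0^{\,j+\nu}(2Aj/m)^m\le b_0^{\,j}e^{\delta'j}.$$
There are at most $3n$ starting points. So for small $\delta$ and $j\ge j_0$, at most $b_1^jn$ forks remain.

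**Conclusion.** Enlarge $j_0$ so that $4b_1^j\le\epsilon b^j$ for all $j\ge j_0$. Choose $\beta_0$ so small that (11) is at most $n$ when $\nu=\delta j$, and at most $\epsilon n/2$ when $\nu=0$ and $j<j_0$. For $j<j_0$, the claim follows from (11) alone. For $j\ge j_0$, the three classes together contain at most $2n+b_1^jn$ forks, and the claim follows again. ∎

### D.2 Proof of Lemma 8(b)

All constants here are absolute. Direct each edge of $H$ from its source to its target. The *score* of a fork is the sum over its vertices of
$$\frac{\mathrm{outdeg}(x)}d+\frac{\mathrm{indeg}(x)}{\beta d}.$$

Fix a tuple of disjoint potential forks. Their edges are all present with probability at most $(2d/n)^{\#\text{edges}}$, and we condition on this event. Since $\beta d\ge1$, each edge found adds at most $2$ to the total score. A life $x$ is the source of at most $3\ell_xn$ examinations and the target of at most $2\beta\ell_xn$. So the possible increments sum to at most $5n\sum_x\ell_x/d$.

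Each examination of a pair that is not a fork edge succeeds with conditional probability at most $2d/n$. Using $e^z-1\le2z$ on $[0,1]$, the usual exponential supermartingale gives
$$\mathbb E\,e^{(\text{total score})/40}\le C^{\#\text{edges}}\prod_xe^{\ell_x/2}.$$
By (10) and the observation on moments, whp the number of forks with score above $Aj\log(1/\beta)$ is at most $(Cd)^{2j}\beta^{Aj/40}n$. For a large constant $A$, this is at most $\beta(\beta d^2)^jn$.

Traverse any other fork so that at least $j-a$ of its $2j-a$ edges are crossed backward. There are at most $(j+1)4^j$ patterns. The number of options at each move is an out-degree or an in-degree. By the AM–GM inequality and $\beta d\ge1$, these numbers have product at most
$$d^{2j-a}\beta^{j-a}\big(2A\log(1/\beta)\big)^{2j}\le(\beta d^2)^j\big(2A\log(1/\beta)\big)^{2j}.$$
There are at most $3n$ starting tips, and at most $2\beta n$ if both tips lie in $Q_s$. Both bounds follow. ∎
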